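# An Exact Computational Limit for Large Portfolio Allocation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Large portfolios are often formed by a penalized regression of a synthetic response on asset returns. This article asks how much a better response, or any other feasible method, could gain. Suppose we observe $n$ Gaussian return vectors on $p$ assets, with variances at most 1 and covariance eigenvalues at least $\phi$. Suppose the optimal portfolio holds $s\ge\sqrt n$ assets and has squared Sharpe ratio $\theta$. We show that a square-root Lasso with a constant response asymptotically meets the risk constraint and has a Sharpe ratio SR satisfying
$$\frac{1+\theta}{1+\mathrm{SR}_+^2}\le 1+\{2+o_p(1)\}\frac{s\log(p/s)}{n\phi},$$
even when the loss does not vanish. Our main result is a matching reduction. A polynomial-time rule that lowers the constant 2 for all polynomially large $p$ would solve sparse principal component analysis with a negative spike, in a regime where that problem is conjectured to be hard. The conjecture involves no sharp constant, yet it determines the best attainable one. Exhaustive search avoids the factor $1/\phi$. The same reduction gives the conjectured sharp computational threshold of ordinary sparse linear regression.

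**KEYWORDS:** Average-case reduction; Portfolio allocation; Sharpe ratio; Square-root Lasso

## 1. Introduction

An investor who follows Markowitz (1952) needs the mean and covariance matrix of returns. When assets outnumber observations, sample moments are too noisy for this purpose. One remedy is to improve the covariance estimator; see Fan, Fan, and Lv (2008) and Ledoit and Wolf (2017). This leaves the error in the mean untouched.

Another remedy is to write the allocation problem as a regression and penalize the weights; see Britten-Jones (1999) and Brodie et al. (2009). Ao, Li, and Zheng (2019) regress an estimated constant on the returns, choosing the constant to meet a risk constraint. Uematsu and Tanaka (2026) combine the regression approach with screening. Fan, Weng, and Zhou (2021) obtain minimax rates for sparse weights, up to constants that depend on eigenvalue bounds. Da, Nagel, and Xiu (2024) study the statistical limit on the Sharpe ratio when pricing errors are rare and weak.

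Li et al. (2021) proposed replacing the constant by a leave-one-out synthetic response, with the aim of getting closer to the optimal portfolio when $p/n\to\infty$. Their proposal raises a general question. A synthetic response can be any function of the data, so how close to the optimum can the best one get? An answer requires a bound over all computationally feasible rules. It must also be exact, because competing rules differ by constants.

In this article we answer the question, subject to a hardness conjecture for sparse principal component analysis (PCA). We first derive a guarantee for a regression with a constant response. We then show that any rule with a better guarantee can be used to locate a sparse direction of low variance. This reduction is unconditional and places no restriction on the form of the rule or on the sparsity of its output.

The closest lower bounds concern sparse regression. Bellec (2018) gives sharp constants for the Lasso and shows that the Lasso cannot avoid its eigenvalue-type factor. Zhang, Wainwright, and Jordan (2014) show that such a factor is computationally necessary for a worst-case fixed design and estimators with sparse output. Kelner et al. (2024) and Buhai, Ding, and Tiegel (2024) reduce negative-spike sparse PCA to regression with an ill-conditioned Gaussian design, and obtain the exponent in the sample size. We take the link with negative spikes from these two papers. To our knowledge, no earlier reduction gives the exact constant, or the exact dependence on an eigenvalue bounded away from zero.

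Section 2 defines the loss and the proposed allocation. Section 3 states the main results. Section 4 treats exhaustive search and ordinary regression, and Section 5 concludes. All proofs are in the appendices.

## 2. Estimation of a Large Portfolio Allocation

Let $Y_1,\dots,Y_n$ be independent $N(\mu,\Sigma)$ vectors of $p$ excess returns, and let $\mathcal Y=(Y_1,\dots,Y_n)^{\mathrm T}$. We call $(\mu,\Sigma)$ a market. Write $\|\cdot\|$ for the Euclidean norm, $\|w\|_\Sigma^2=w^{\mathrm T}\Sigma w$, and $\mathbf 1_S$ for the indicator vector of a set $S$.

### 2.1. Optimal Portfolio Allocation and the Loss

Let $\theta_n=\mu^{\mathrm T}\Sigma^{-1}\mu$. Under the risk constraint $\|w\|_\Sigma\le\sigma$, the optimal allocation is $w^*=\sigma\theta_n^{-1/2}\Sigma^{-1}\mu$. The Sharpe ratio of $w$ is $\mathrm{SR}(w)=w^{\mathrm T}\mu/\|w\|_\Sigma$, with $\mathrm{SR}(0)=0$, and $\mathrm{SR}_+$ is its positive part. We use the loss
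$$L(w)=\frac{1+\theta_n}{1+\mathrm{SR}_+(w)^2}-1\in[0,\theta_n].$$
This is the population form of the efficiency statistic of Gibbons, Ross, and Shanken (1989).

### 2.2. The Leave-One-Out Response

Li et al. (2021) assume a factor model $Y=AX+\epsilon$ and estimate $\Sigma$ by $\hat\Sigma=\hat A\hat\Sigma_x\hat A^{\mathrm T}+\hat\Sigma_0$. Here $\hat A$ is fitted by least squares without an intercept, $\hat\Sigma_x$ is the sample covariance of the factors, and $\hat\Sigma_0$ is the diagonal matrix of residual variances. Let $\theta_{(i)}$ be $\bar Y^{\mathrm T}\hat\Sigma^{-1}\bar Y$ computed without observation $i$, and let $z_i=\sigma(1+\theta_{(i)})\theta_{(i)}^{-1/2}$. Their portfolio $\hat w_{\rm SRM}$ minimizes $\|z-\mathcal Yw\|^2/(2n)+\lambda\|w\|_1$.

The statistic $\theta_{(i)}$ has a bias of order $p/n$. As a result, their Theorem 2, which asserts that the risk converges to $\sigma$, does not hold as stated.

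**Proposition 1.** Let $p=n^2$ and $A=(1,0,\dots,0)^{\mathrm T}$, and let $X\sim N(1,1)$ and $\epsilon\sim N(0,I_p)$ be independent. Assumptions 1–4 of Li et al. (2021) hold. Nevertheless, for any positive sequence $\lambda\to0$, $\|\hat w_{\rm SRM}\|_\Sigma\to\infty$ in probability.

### 2.3. A Regression With a Constant Response

It is not necessary to estimate $\theta_n$. Set aside $n_0=\lceil n/\log n\rceil$ observations, and let $\mathcal Y_1$ contain the other $n_1$. Given a bound $s$ on the number of assets in $w^*$, let $\tilde w$ minimize
$$H(w)=n_1^{-1/2}\|\mathbf 1-\mathcal Y_1w\|+\lambda\|w\|_1,\qquad \lambda=\{2\log(p/s)/n_1\}^{1/2},\tag{1}$$
to within an error of $1/n$. This is the square-root Lasso of Belloni, Chernozhukov, and Wang (2011), which is computable in polynomial time. If $\tilde w=0$, replace it by any fixed nonzero vector; this cannot increase the loss.

The proposed allocation is $\hat w=\sigma\tilde w/\hat\sigma$, where $\hat\sigma^2$ is the sample variance of $\tilde w^{\mathrm T}Y_i$ over the observations set aside.

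## 3. Asymptotic Properties

Fix $\theta>0$ and $\phi\in(0,1)$. All other quantities may depend on $n$. Put
$$\ell=\log(p/s),\qquad c_n=\frac{2s\ell}{n},\qquad \kappa_n=\frac{c_n}{\phi},\qquad L_n^*=\min(\theta,\kappa_n).$$

**Assumption 1.** $\theta_n\to\theta$, and $\Sigma^{-1}\mu$ has at most $s$ nonzero components.

**Assumption 2.** $\max_j\Sigma_{jj}\le1$ and $\lambda_{\min}(\Sigma)\ge\phi$.

**Assumption 3.** $p/s\to\infty$, $c_n=O(1)$, and $n\le s^2$.

Assumption 2 does not bound the largest eigenvalue, so pervasive factors are allowed. It implies the restricted eigenvalue condition of Li et al. (2021), with $\phi_0^2\ge\phi$. Assumption 3 does not require $c_n\to0$. The range $n\le s^2$ is where sparse PCA is believed to be hard. Since $s$ is only an upper bound, the upper bounds below apply to sparser markets with $s=\lceil\sqrt n\rceil$.

**Theorem 1.** Under Assumptions 1–3,
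$$L(\hat w)\le\{1+o_p(1)\}L_n^*,\qquad \hat w^{\mathrm T}\Sigma\hat w=\sigma^2+O_p\big(\sqrt{\log n/n}\big).$$

If $c_n\to c$, Theorem 1 guarantees a limiting value of $\mathrm{SR}_+^2$ of at least
$$\frac{(\phi\theta-c)_+}{\phi+c}.\tag{2}$$
If $c_n\to0$, the expected return is within $O_p(c_n+\sqrt{\log n/n})$ of the optimum.

We now turn to the converse. Say that a possibly randomized rule $\check w$ *attains the constant $\rho$* if
$$P\{L(\check w)\le\rho L_n^*\}\to1$$
along every sequence of markets satisfying Assumptions 1 and 2. By Theorem 1, $\hat w$ attains every $\rho>1$.

The *negative spike model* with parameters $(k,d,\gamma)$, where $0<\gamma<1$, is defined as follows. Draw a uniform $k$-subset $U$ of $\{1,\dots,d\}$, put $v_0=k^{-1/2}\mathbf 1_U$, and observe independent vectors from
$$N(0,\ I_d-\gamma v_0v_0^{\mathrm T}).\tag{3}$$
*Detection* means distinguishing this model from $N(0,I_d)$ with both error probabilities tending to zero. *Weak recovery* means finding a unit vector $\hat v$ with $P\{(\hat v^{\mathrm T}v_0)^2\ge\omega\}\to1$ for some fixed $\omega>0$. Real arithmetic, elementary functions, and normal or uniform draws count as single operations.

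**Theorem 2.** Let Assumption 3 hold, let $d\ge s$, and suppose that
$$\alpha=\limsup_{n\to\infty}\frac{\log(d/s)}{\log(p/s)}<1 .$$
Put $k=s-2\lceil s/\sqrt\ell\rceil$. Suppose a rule attains a constant $\rho<(1-\sqrt\alpha)^2$. Then, for some fixed $\gamma\in(0,1)$, there are algorithms for model (3) that achieve weak recovery from $n$ observations and detection from $2n$ observations. Each uses one call to the rule and a number of further operations polynomial in $n$ and $p$.

The idea of the proof is as follows. In a suitable market, the sample splits into centered returns, which follow (3), and estimated pricing errors, which are elevated on the unknown support. The reduction does not know the support, so it elevates all $d$ input coordinates. It then hides them among $p-d$ simulated assets, where they look like the lucky tail of a large pool of worthless ones. This works nearly up to the height $\sqrt{2\ell}$, which is the source of the sharp constant.

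To turn Theorem 2 into a lower bound we need hardness of (3).

**Hypothesis 1.** For all fixed $\gamma\in(0,1)$ and $\delta>0$, and along any sequence $k\to\infty$ with $d=k^2$, no polynomial-time algorithm achieves detection from $N\le k^{2-\delta}$ observations.

**Hypothesis 2.** For all fixed $\gamma\in(0,1)$, and along any sequence $k\to\infty$ with $k\le N=O(k\log k)$ and $d/N\to\infty$, no polynomial-time algorithm achieves weak recovery from $N$ observations.

Hypothesis 1 is the usual $k$-to-$k^2$ conjecture for sparse PCA, stated for a negative spike. Brennan and Bresler (2020) derive hardness for spikes of vanishing strength from a variant of the planted clique conjecture. Kelner et al. (2024) give low-degree evidence for strong spikes with random signs. Our spike has equal signs, and Lemma 5 supplies the same kind of evidence for it. Hypothesis 2 is less studied and is needed only for part (b) below. Schramm and Wein (2022) give low-degree evidence for its additive-noise analogue. Both hypotheses are conjectures.

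**Corollary 1.** Let Assumption 3 hold.

(a) Assume Hypothesis 1. Let $p=\lfloor s^B\rfloor$ with $B>2$, and let $n\le s^{2-\delta}$ for some $\delta>0$. Then no polynomial-time rule attains a constant below $\{1-(B-1)^{-1/2}\}^2$. In particular, no $\rho<1$ can be attained for all $B$.

(b) Assume Hypothesis 2. Let $p\le n^{O(1)}$ and $\liminf c_n>0$. Then no polynomial-time rule attains any $\rho<1$, however slowly $p/n$ diverges.

Under Hypothesis 1, therefore, (2) is the best guarantee in terms of $(\theta,\phi,c)$ that a polynomial-time rule can offer. Under Hypothesis 2 it is the best guarantee at each polynomial growth rate of $p$ separately, and a positive limiting Sharpe ratio can be guaranteed if and only if $c<\phi\theta$. When $c>0$, hardness is needed only for $N=O(k\log k)$, far below the conjectured boundary $k^2$.

The markets in the proof have one factor, sparse pricing errors, and residual correlations of order $1/s$. The reduction generates the factor itself, so the result also covers rules that observe it. We make no claim about the smaller class of exact factor models with diagonal residual covariance.

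## 4. Comparisons

### 4.1. Exhaustive Search

Let $\tilde w_0$ minimize $\|\mathbf 1-\mathcal Yw\|$ over vectors with at most $s$ nonzero components.

**Theorem 3.** Under Assumptions 1 and 3, for any positive definite $\Sigma$, if $\limsup c_n<1$ then
$$L(\tilde w_0)\le\{1+o_p(1)\}\frac{4c_n}{(1-c_n)^2}.$$

Eigenvalue-free rates for subset selection are well known in regression (Verzelen 2012). The explicit constant shows that the limit in Corollary 1 is computational. When $c_n\to0$, the optimal polynomial-time constant exceeds that of exhaustive search by a factor of at least $1/(4\phi)$. When $c$ is small and $\phi\le c/\theta$, exhaustive search is nearly efficient while (2) equals zero.

### 4.2. Sparse Linear Regression

Consider $n$ independent observations from the standard model
$$\zeta_i=\sqrt\gamma\,v^{\mathrm T}x_i+\sqrt{1-\gamma}\,e_i,\qquad x_i\sim N(0,I_p),\quad e_i\sim N(0,1).\tag{4}$$
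Here $e_i$ is independent of $x_i$, $\gamma\in(0,1)$ is fixed, and $v=k^{-1/2}\mathbf 1_S$ for a uniform $k$-subset $S$.

Write $n=\lfloor 2r^2k\log p/\gamma\rfloor$. If $r>1$, thresholding $\sum_i\zeta_ix_i/\|\zeta\|$ at $\sqrt{2\log p}$ recovers all but a vanishing fraction of $S$. Exhaustive search needs far fewer observations when $\gamma$ is near 1 (Reeves, Xu, and Zadik 2019). Gamarnik and Zadik (2022) conjectured that the gap is inherent, and Bandeira et al. (2022) gave low-degree evidence for the constant. Our reduction derives the constant from Hypothesis 1.

**Theorem 4.** Assume Hypothesis 1. If $p=\lfloor k^B\rfloor$ with $B>2$, and $0<r<1-\sqrt{2/B}$, then no polynomial-time algorithm weakly recovers $v$ in (4).

The computational threshold is thus $2k\log p/\gamma$, up to a factor that tends to one as $B\to\infty$.

## 5. Conclusion

We have derived the guarantee (2) for a regression with a constant response, and shown that improving it would give a new algorithm for sparse PCA. If that problem is hard, no synthetic response, penalty, or covariance estimator computable in polynomial time improves the worst-case Sharpe ratio over our class. Such devices may still help in markets with more structure. The analysis is asymptotic and relies on Gaussian returns.

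## Appendix A: Proofs of the Theorems

We use the following notation. Let
$$R(w)^2=E(1-w^{\mathrm T}Y)^2=(1-\mu^{\mathrm T}w)^2+\|w\|_\Sigma^2 .$$
Its minimizer is $w^\circ=\Sigma^{-1}\mu/(1+\theta_n)$, and its minimum is $R_\circ^2=1/(1+\theta_n)$. We have $R(w)^2=R_\circ^2+\Delta(w)^2$, where
$$\Delta(w)^2=\|w-w^\circ\|_\Sigma^2+\{\mu^{\mathrm T}(w-w^\circ)\}^2.$$
Also put $u(w)=\min_{0\le t\le1}\|w^\circ-tw\|_\Sigma$. We omit the argument $w$ when it is clear.

**Proof of Theorem 1.** Given $\tilde w$, the variable $(n_0-1)\hat\sigma^2/\|\tilde w\|_\Sigma^2$ is $\chi^2_{n_0-1}$. This proves the statement about risk.

For the loss, write $n$ for $n_1$ and put $\kappa=s\lambda^2/\phi=\{1+o(1)\}\kappa_n$. Assumption 3 gives
$$\kappa=O(1),\qquad n^{-1/2}=o(\kappa),\qquad s/n=o(\kappa).$$
Since $L\le\theta_n$, it suffices to show that $P\{L(\tilde w)<(1+\varepsilon)^2\kappa\}\to1$ for each $\varepsilon\in(0,1)$.

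*Step 1: the set to be excluded.* Put $\tau=\varepsilon/(1+\varepsilon)$ and define the compact sets
$$\mathcal K=\{w:\Delta\le4\sqrt\kappa\},\qquad \mathcal B=\Big\{w\in\mathcal K:\ \Delta^2\ge\frac{\kappa}{1+\theta_n},\ \ \sqrt\kappa\,u\le(1-\tau)\frac{\Delta^2}{R}\Big\}.$$
By Lemma 2(i) and (ii), $\mathcal B$ contains every $w\in\mathcal K$ with $L(w)\ge(1+\varepsilon)^2\kappa$. By Lemma 2(iii), it contains the boundary of $\mathcal K$.

Let $\xi\sim N(0,\Sigma/n)$, and put
$$\Pi(w)=\lambda\|w\|_1-\xi^{\mathrm T}w,\qquad F(w)=\max\{R(w)+\Pi(w),\ \lambda\|w\|_1\}.$$
The function $R$ is bounded on $\mathcal K$. Hence the auxiliary objective of Lemma 1 equals $F+O_p(n^{-1/2})$ uniformly on $\mathcal K$.

*Step 2: the penalty.* Let $S$ be the support of $w^\circ$. For a standard normal $g$ and $t\ge0$, we have $E(|g|-t)_+^2\le e^{-t^2/2}$. Therefore
$$E\|\xi_S\|^2\le s/n,\qquad E\sum_j(|\xi_j|-\lambda)_+^2\le(p/n)e^{-n\lambda^2/2}=s/n.$$
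On $\mathcal K$ we have $\|w-w^\circ\|\le4\sqrt{\kappa/\phi}$. The Cauchy–Schwarz inequality then gives, uniformly on $\mathcal K$,
$$\xi^{\mathrm T}(w-w^\circ)\le\lambda\|w_{S^c}\|_1+o_p(\kappa).$$
For every $t\in[0,1]$,
$$\|w^\circ\|_1-\|w_S\|_1\le\|(w^\circ-tw)_S\|_1\le\sqrt{s/\phi}\,\|w^\circ-tw\|_\Sigma .$$
It follows that, uniformly on $\mathcal B$,
$$\Pi(w^\circ)-\Pi(w)\le\sqrt\kappa\,u+o_p(\kappa)\le(1-\tau)\Delta^2/R+o_p(\kappa).\tag{A1}$$

*Step 3: descent.* For $w\in\mathcal B$ put $w_\tau=(1-\tau)w+\tau w^\circ\in\mathcal K$. Since $R(w_\tau)^2=R^2-(2\tau-\tau^2)\Delta^2$, we have
$$R(w_\tau)\le R-(\tau-\tau^2/2)\Delta^2/R.$$
Convexity of $\Pi$ and (A1) now give
$$R(w_\tau)+\Pi(w_\tau)\le F(w)-\tau^2\Delta^2/(2R)+o_p(\kappa).\tag{A2}$$

Next use (A1), the inequality $R\ge\Delta^2/R$, and $\xi^{\mathrm T}w^\circ=O_p(n^{-1/2})$. These give
$$F(w)\ge R+\Pi(w)\ge\lambda\|w^\circ\|_1+\tau\Delta^2/R-o_p(\kappa).$$
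Consequently
$$\lambda\|w_\tau\|_1\le(1-\tau)F(w)+\tau\lambda\|w^\circ\|_1\le F(w)-\tau^2\Delta^2/R+o_p(\kappa).\tag{A3}$$
On $\mathcal B$, the ratio $\Delta^2/R$ is at least a constant multiple of $\kappa$. By (A2) and (A3), there is a constant $c_0>0$ such that, with probability tending to one,
$$\min_{\mathcal B}F\ge\min_{\mathcal K}F+3c_0\kappa.$$

*Step 4: comparison.* Write $\xi=n^{-1/2}\Sigma^{1/2}h$ with $h$ standard normal. Then $\min_{\mathcal K}F$ is an $O(n^{-1/2})$-Lipschitz function of $h$, so it is within $O_p(n^{-1/2})$ of its mean $f_n$. Lemma 1 shows that, with probability tending to one,
$$\min_{\mathcal K}H\le f_n+c_0\kappa,\qquad\min_{\mathcal B}H\ge f_n+2c_0\kappa.$$
Join $\tilde w$ by a segment to a minimizer of $H$ on $\mathcal K$. By convexity, $H\le f_n+c_0\kappa+o(\kappa)$ on this segment, so the segment avoids $\mathcal B$. In particular it does not meet the boundary of $\mathcal K$. Hence $\tilde w\in\mathcal K\setminus\mathcal B$, as required. □

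**Proof of Theorem 2.** *Step 1: parameters.* Choose $\rho'>\rho$ and $\phi'\in(\phi,1)$ such that
$$r^2:=\rho'\phi'/\phi<(1-\sqrt\alpha)^2.$$
Put
$$\gamma=1-\phi',\qquad m=\lceil s/\sqrt\ell\rceil,\qquad p'=p-m,\qquad \Lambda=\rho'L_n^*,$$
$$a_1=\sqrt{\Lambda\phi'/k},\qquad a_2=\sqrt{2\ell/n},\qquad \eta=s/(p\ell).$$
Since $\Lambda<\theta$, we can define $\theta_0>0$ by $(1+\theta_0)(1+\Lambda)=1+\theta$. Assumption 3 implies $k=s-2m\sim s$, $\Lambda\asymp\kappa_n$, and $a_2\to0$. It also implies
$$ma_2^2=o(\Lambda),\qquad 1/m=o(\Lambda),\qquad t:=a_1/a_2\le r+o(1).\tag{A4}$$
The second relation uses $n\le s^2$.

*Step 2: a family of markets.* Let $S$ and $S'$ be disjoint subsets of $\{1,\dots,p'\}$ with $|S|=k$. Put
$$v=k^{-1/2}\mathbf 1_S,\qquad\Psi=I_{p'}-\gamma vv^{\mathrm T},\qquad a=a_1\mathbf 1_S+a_2\mathbf 1_{S'}.$$
Take a factor $X\sim N(\sqrt{\theta_0},1)$ and define
$$\zeta=\frac{1+\theta_0-\sqrt{\theta_0}\,X}{\sqrt{1+\theta_0}},$$
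so that $E\zeta^2=1$. The returns consist of two blocks,
$$Y^{(1)}=\sqrt\gamma\,X\mathbf 1+\epsilon^{(1)}\in\mathbb R^m,\qquad Y^{(2)}=\zeta a+\epsilon^{(2)}\in\mathbb R^{p'}.\tag{A5}$$
The noise $\epsilon$ is independent of $X$ and is $N(0,\Sigma_0)$, with $\Sigma_0=\mathrm{diag}(\phi'I_m,\Psi)$. Thus $Y=\nu+\beta X+\epsilon$, where the intercept is $\nu=(0,\sqrt{1+\theta_0}\,a)$ and $\beta$ is the vector of factor loadings.

Suppose $|S'|\le m$. We verify Assumptions 1 and 2, uniformly in $S$ and $S'$.

We have $\Sigma\succeq\Sigma_0\succeq\phi'I$ and, for large $n$, $\Sigma_{jj}\le1+a_2^2$. After all returns are multiplied by $\sqrt{\phi/\phi'}$, Assumption 2 holds for large $n$. This scaling changes no Sharpe ratio, and we suppress it.

Second-block assets outside $S\cup S'$ have mean zero and are independent of all other assets. Hence $\Sigma^{-1}\mu$ has at most $m+k+m=s$ nonzero components.

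For a nonzero $w=(w_1,w_2)$, the Cauchy–Schwarz inequality gives
$$\mathrm{SR}(w)^2=\frac{(w^{\mathrm T}\nu+\sqrt{\theta_0}\,w^{\mathrm T}\beta)^2}{w^{\mathrm T}\Sigma_0w+(w^{\mathrm T}\beta)^2}\le\theta_0+(1+\theta_0)\frac{(w_2^{\mathrm T}a)^2}{w^{\mathrm T}\Sigma_0w}.\tag{A6}$$
It follows that $\theta_n\le\bar\theta:=\theta_0+(1+\theta_0)a^{\mathrm T}\Psi^{-1}a$.

For a lower bound, take $w_2=\sqrt{1+\theta_0}\,\Psi^{-1}a$ and $w_1=x\mathbf 1/m$, with $x=O(1)$ chosen so that $w^{\mathrm T}\beta=\sqrt{\theta_0}$. This portfolio has mean $\bar\theta$ and variance $\bar\theta+O(1/m)$. Since $a^{\mathrm T}\Psi^{-1}a=\Lambda+|S'|a_2^2$, (A4) yields
$$1+\theta_n=(1+\theta_0)\{1+\Lambda+o(\Lambda)\}\to1+\theta.\tag{A7}$$

*Step 3: a good portfolio reveals the spike.* Let $\chi=(w_2^{\mathrm T}v)^2/\|w_2\|^2$, with $\chi=0$ if $w_2=0$. By (A4), $\|a/\sqrt{\Lambda\phi'}-v\|\to0$. Thus (A6) gives
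$$1+\mathrm{SR}_+(w)^2\le(1+\theta_0)\{1+\Lambda\chi+o(\Lambda)\}.$$
If $L(w)\le\rho L_n^*=(\rho/\rho')\Lambda$, then (A7) implies
$$1+\Lambda\le\{1+(\rho/\rho')\Lambda\}(1+\Lambda\chi)+o(\Lambda).$$
For large $n$ this forces
$$\chi\ge\omega:=\frac{1-\rho/\rho'}{2(1+\theta)}.$$

Now draw $S$ uniformly, and put each $j\notin S$ into $S'$ independently with probability $\eta$. Markov's inequality gives $P(|S'|>m)\le\ell^{-1/2}$. Apply the guarantee of the rule to the worst pair $(S,S')$ with $|S'|\le m$, for each $n$. It follows that, on a sample from this random market, the rule's output has $\chi\ge\omega$ with probability tending to one.

*Step 4: simulating the sample.* Generate $X_1,\dots,X_n$ and the first block of returns directly. From now on $\zeta$ denotes the vector $(\zeta_1,\dots,\zeta_n)^{\mathrm T}$. With probability tending to one, $|\|\zeta\|^2/n-1|\le n^{-1/4}$, and we work on this event. Put $b_j=\|\zeta\|a_j$ for $j=1,2$, and define
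$$P_1=N(b_1,1),\qquad P_0=(1-\eta)N(0,1)+\eta N(b_2,1),\qquad\pi=2d/p'.$$

We claim that $\pi P_1\le P_0$ for large $n$. Use $b_1=tb_2$ and the inequality $x+x'\ge x^{1-t}(x')^{t}$ for positive $x,x'$. For every real $y$,
$$\frac{dP_0}{dP_1}(y)=\frac{1-\eta+\eta e^{b_2y-b_2^2/2}}{e^{b_1y-b_1^2/2}}\ge\frac12\,\eta^{t}e^{-t(1-t)b_2^2/2}.$$
Since $\log(1/\eta)\sim\ell$ and $b_2^2\sim2\ell$, the right side equals $\exp[-\ell\{1-(1-t)^2+o(1)\}]$. On the other hand, $\pi\le\exp[-\ell\{1-\alpha-o(1)\}]$. The claim follows because $\liminf(1-t)^2\ge(1-r)^2>\alpha$.

Apply Lemma 3 to the input from (3), obtaining $(y,W)$. Up to total variation $o(1)$, the coordinates of $y$ are independent given $(\zeta,S)$, with law $P_1$ on $S$ and $P_0$ elsewhere. This is precisely the law $N(\|\zeta\|a,I)$ averaged over $S'$. Form the matrix $\mathcal Z$ of Lemma 4, use it as the second block of returns, and call the rule.

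The event $\chi<\omega$ depends only on $S$, the sample, and the rule's randomness. By Step 3 and Lemmas 3 and 4, its probability still tends to zero. Restrict $w_2$ to the $d$ input coordinates, which contain $S$, and normalize it to get $\hat v$. Restriction cannot lower $\chi$, so $(\hat v^{\mathrm T}v_0)^2\ge\omega$ with probability tending to one. Whenever a step is undefined, output a fixed unit vector.

*Step 5: detection.* Compute the average of $(\hat v^{\mathrm T}Z_i)^2$ over $n$ further input observations $Z_i$. Its conditional law is $\chi_n^2/n$ under the null and $\{1-\gamma(\hat v^{\mathrm T}v_0)^2\}\chi_n^2/n$ under (3). Comparing it with $1-\gamma\omega/2$ achieves detection. □

**Proof of Corollary 1.** For (a), take $d=k^2$ in Theorem 2. Then $\alpha=1/(B-1)$, and $2n\le k^{2-\delta/2}$ for large $n$.

For (b), we have $n\asymp s\ell=O(k\log k)$. Take $d=\lceil n\ell\rceil$. Then $d/n\to\infty$ and $d/s\asymp\ell^2$, so $\alpha=0$.

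In both cases $p$ is polynomial in $k$. The algorithm of Theorem 2 therefore runs in polynomial time, contradicting the relevant hypothesis. □

**Proof of Theorem 3.** Let $\xi$ be as in Lemma 1. For $s$-sparse $w$, the vector $\Sigma^{1/2}(w-w^\circ)$ lies in one of $\binom ps$ subspaces of dimension at most $s+1$. Gaussian concentration and a union bound give, uniformly over such $w$,
$$\xi^{\mathrm T}(w-w^\circ)\le n^{-1/2}\Big\{\sqrt{s+1}+\sqrt{2\log\tbinom ps}+O_p(1)\Big\}\Delta=\{1+o_p(1)\}\sqrt{c_n}\,\Delta.$$

Fix $\varepsilon>0$ so small that $c'=(1+\varepsilon)^2c_n$ stays bounded away from 1. Let $\mathcal B$ be the set of $s$-sparse $w$ with $R-R_\circ\ge c'(R+R_\circ)$. On this set, $\sqrt{c'}\Delta\le R-R_\circ$ and $R-R_\circ\ge c'R$. The auxiliary objective of Lemma 1, with $\lambda=0$, is therefore at least
$$R_\circ+\Big\{\frac{\varepsilon}{1+\varepsilon}-o_p(1)\Big\}(R-R_\circ)-O_p(n^{-1/2})R$$
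on $\mathcal B$. Since $n^{-1/2}=o(c_n)$, this exceeds $R_\circ+2c_0c_n$ for some constant $c_0>0$, with probability tending to one.

Apply Lemma 1 to an increasing sequence of compact subsets of $\mathcal B$. With probability tending to one,
$$\inf_{\mathcal B}n^{-1/2}\|\mathbf 1-\mathcal Yw\|\ge R_\circ+c_0c_n.$$
The value at $w^\circ$ is $R_\circ+O_p(n^{-1/2})$, so $\tilde w_0\notin\mathcal B$. Lemma 2(i) now gives
$$L(\tilde w_0)\le R(\tilde w_0)^2/R_\circ^2-1\le4c'/(1-c')^2.$$
As $\varepsilon$ is arbitrary, the theorem follows. □

**Proof of Theorem 4.** In (4), $\zeta_i\sim N(0,1)$ independently of $S$, and
$$x_i\mid\zeta_i,S\ \sim\ N(\sqrt\gamma\,\zeta_iv,\ I-\gamma vv^{\mathrm T}).$$
This is the law $P$ in Lemma 4, with $a=\sqrt\gamma\,v$ and $p'=p$.

Take input from (3) with $d=k^2$, and draw $\zeta\sim N(0,I_n)$. Then
$$b:=\|\zeta\|\sqrt{\gamma/k}=\{r+o_p(1)\}\sqrt{2\log p}.$$
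Let $P_0=N(0,1)$, and let $P_1$ be $N(b,1)$ conditioned to lie below $b+2\sqrt{\log k}$. Conditioning changes this law by at most $k^{-2}$ in total variation, so it changes $k$ independent copies by at most $1/k$. Moreover,
$$\frac{2d}{p}\,\frac{dP_1}{dP_0}\le\frac{4d}{p}\exp\big(b^2/2+2b\sqrt{\log k}\big)=p^{(r+\sqrt{2/B})^2-1+o_p(1)}.$$
This is below 1 with probability tending to one, so Lemmas 3 and 4 apply.

An estimator that weakly recovers $v$ in (4) therefore also does so on the simulated data $(\zeta,\mathcal Z)$. Restrict its output to the input coordinates, and apply Step 5 of the proof of Theorem 2. This achieves detection from $2n=O(k\log k)$ observations, contrary to Hypothesis 1. □

**Proof of Proposition 1.** Here $\mu=A$ and $\Sigma=I+AA^{\mathrm T}$. Hence $\theta_n=1/2$, the optimal portfolio holds one asset, and $A^{\mathrm T}A/p\to0$. The four assumptions follow.

Delete observation $i$. Let $\mathcal X$ be the vector of remaining factor values. Let $\mathcal E$ be the remaining returns on assets $2,\dots,p$, which form a standard normal matrix independent of $\mathcal X$. Let $e$ be the residual from projecting $\mathbf 1$ on $\mathcal X$. Then $\|e\|^2/n\to1/2$ in probability, uniformly in $i$.

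Let $w$ have first component zero, with its other components given by the projection of $\mathcal E^{\mathrm T}e/(n-1)$ orthogonally to $\mathcal E^{\mathrm T}\mathcal X$. Then $w^{\mathrm T}\hat A=0$ and $w^{\mathrm T}\bar Y=\|w\|^2$. Given $\mathcal X$, the law of $\|w\|^2$ is $\|e\|^2\chi^2_{p-2}/(n-1)^2$. Chi-squared tail bounds show that, with probability tending to one and for all $i$,
$$\theta_{(i)}\ge\frac{(w^{\mathrm T}\bar Y)^2}{w^{\mathrm T}\hat\Sigma w}\ge\frac{\|w\|^2}{\max_j\hat\Sigma_{0,jj}}\ge\frac n4.$$
Since $z_i\ge\sigma\theta_{(i)}^{1/2}$, we get $\|z\|\ge\sigma n/2$.

The optimality conditions give $\|\mathcal Y^{\mathrm T}(z-\mathcal Y\hat w_{\rm SRM})\|\le\sqrt p\,n\lambda$. With probability tending to one, the $n$th singular value of $\mathcal Y$ is at least $\sqrt p/2$. Hence $\|z-\mathcal Y\hat w_{\rm SRM}\|\le2n\lambda$, and so $\|\mathcal Y\hat w_{\rm SRM}\|\ge\sigma n/3$.

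Almost surely the Lasso solution is unique and has at most $n$ nonzero components (Tibshirani 2013). By a union bound, the largest operator norm of an $n$-column submatrix of $\mathcal Y$ is $O_p(\sqrt{n\log n})$. Therefore $\|\hat w_{\rm SRM}\|_\Sigma^2\ge\|\hat w_{\rm SRM}\|^2$ is at least of order $n/\log n$. □

## Appendix B: Some Lemmas and Proofs

**Lemma 1.** Let $H(w)=n^{-1/2}\|\mathbf 1-\mathcal Yw\|+\lambda\|w\|_1$ with $\lambda\ge0$. For independent $g\sim N(0,I_n)$ and $\xi\sim N(0,\Sigma/n)$, define
$$R_g(w)=n^{-1/2}\big\|(1-\mu^{\mathrm T}w)\mathbf 1+\|w\|_\Sigma\,g\big\|,\qquad H_a(w)=\{R_g(w)-\xi^{\mathrm T}w\}_++\lambda\|w\|_1.$$
For every compact $\mathcal K$ and real $t$,
$$P(\min_{\mathcal K}H<t)\le2P(\min_{\mathcal K}H_a\le t).$$
If $\mathcal K$ is also convex, then
$$P(\min_{\mathcal K}H>t)\le2P(\min_{\mathcal K}H_a\ge t).$$
Finally, $\sup_w|R_g(w)/R(w)-1|=O_p(n^{-1/2})$.

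*Proof.* We use the convex Gaussian min-max theorem (Thrampoulidis, Oymak, and Hassibi 2015). Let $G,g,h$ be independent with standard normal entries. Over compact sets, and for continuous $\psi$, define
$$\Phi=\min_x\max_y\{y^{\mathrm T}Gx+\psi(x,y)\},\qquad\Phi_a=\min_x\max_y\{\|x\|g^{\mathrm T}y+\|y\|h^{\mathrm T}x+\psi(x,y)\}.$$
The theorem states that $P(\Phi<t)\le2P(\Phi_a\le t)$. If the sets are convex and $\psi$ is convex-concave, it also states that $P(\Phi>t)\le2P(\Phi_a\ge t)$.

Write $\mathcal Y=\mathbf 1\mu^{\mathrm T}+G\Sigma^{1/2}$ and $x=-\Sigma^{1/2}w$, and express the norm in $H$ as a maximum over $\|y\|\le n^{-1/2}$. This gives both inequalities. The last claim follows from
$$|R_g^2/R^2-1|\le|\mathbf 1^{\mathrm T}g|/n+\big|\|g\|^2/n-1\big|.\qquad\square$$

**Lemma 2.** For every $w$:

(i) $L\le(1+\theta_n)\Delta^2$;

(ii) $u\sqrt L\le\Delta^2/R$;

(iii) $uR\le2\Delta$.

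*Proof.* Let
$$q=\max_{0\le t\le1+\theta_n}\big(2t\mu^{\mathrm T}w-t^2\|w\|_\Sigma^2\big).$$
Then $0\le q\le\mathrm{SR}_+^2$, so $L\le(\theta_n-q)/(1+q)$. Expanding the square in the definition of $u$ gives $u=\sqrt{\theta_n-q}/(1+\theta_n)$.

The value $t=R^{-2}$ is admissible in the maximum. At this value the maximand equals $t-1+\{t(1-\mu^{\mathrm T}w)-1\}^2$. Hence $R^2\ge1/(1+q)$, and so $L\le(1+\theta_n)R^2-1$, which is (i).

Since $R-R_\circ^2/R$ is increasing in $R$, the same inequality gives
$$\frac{\Delta^2}{R}=R-\frac{R_\circ^2}{R}\ge\frac{\theta_n-q}{(1+\theta_n)\sqrt{1+q}}\ge u\sqrt L,$$
which is (ii). For (iii), use $u\le\Delta$, $u\le\|w^\circ\|_\Sigma\le1$, and $R\le1+\Delta$. □

The next lemma uses a form of rejection sampling related to the rejection kernels of Brennan, Bresler, and Huleihel (2018).

**Lemma 3.** Let $k\le d$, $d\to\infty$, and $\pi=2d/p'\to0$. Let $P_0$ and $P_1$ be laws on $\mathbb R$ with $\pi P_1\le P_0$. From $n-1$ observations of (3), one can generate $y\in\mathbb R^{p'}$ and an $(n-1)\times p'$ matrix $W$ that contains the input columns in known positions.

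Let $S$ be the set of positions of the columns in $U$. Then $(S,y,W)$ is within total variation $o(1)$, uniformly in $P_0$ and $P_1$, of the following law:

- $S$ is a uniform $k$-subset.
- Given $S$, the $y_j$ are independent, with law $P_1$ on $S$ and $P_0$ elsewhere.
- Given $(S,y)$, the rows of $W$ are independent $N(0,\Psi)$, where $\Psi=I-\gamma vv^{\mathrm T}$ and $v=k^{-1/2}\mathbf 1_S$.

*Proof.* Let $P_2=(P_0-\pi P_1)/(1-\pi)$. To sample from $P_2$, draw from $P_0$ and accept with probability $1-\pi\,dP_1/dP_0$. Each attempt fails with probability $\pi$. Allowing $p'$ attempts per coordinate therefore adds only $o(1)$ error, and takes polynomial time for the laws used in Appendix A.

Draw $M\sim\mathrm{Bin}(p'-k,\pi)$. Since $EM\sim2d$, Chebyshev's inequality gives $P(M<d)\to0$. If $M\ge d$, append $p'-d$ independent standard normal columns to the input. Draw the $y_j$ independently, from $P_1$ for $j\le k+M$ and from $P_2$ otherwise. Then permute the pairs (column $j$, $y_j$) uniformly at random.

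The target law can be generated by marking each $j\notin S$ independently with probability $\pi$, and using $P_1$ on the marked coordinates and $P_2$ on the unmarked ones. The number of marks has the law of $M$. Given this number, the partition into $S$, marked, and unmarked coordinates is uniform. The columns of $W$ outside $S$ are standard normal and independent of everything else. The two laws thus coincide given any value $M\ge d$. □

**Lemma 4.** Let $(\zeta,S,a)$ be random, with $\zeta\in\mathbb R^n\setminus\{0\}$, and let $\Psi$ be as in Lemma 3 with $\gamma$ fixed. Given these variables, let $y\sim N(\|\zeta\|a,I)$, and let $W$ have $n-1$ independent $N(0,\Psi)$ rows, independent of $y$. Choose $O$, as a function of $\zeta$, so that $(\zeta/\|\zeta\|,O)$ is orthogonal, and set
$$\mathcal Z=\zeta y^{\mathrm T}/\|\zeta\|+OW.$$
Let $Q$ be the resulting law of $(\zeta,S,a,\mathcal Z)$. Let $P$ be the law in which the rows of $\mathcal Z$ are instead conditionally independent $N(\zeta_ia,\Psi)$. Then $P(E_n)\to0$ implies $Q(E_n)\to0$. This remains true if further variables are adjoined with the same conditional law under $P$ and $Q$.

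*Proof.* By rotation invariance, $P$ arises from the same construction with $y\sim N(\|\zeta\|a,\Psi)$. The two laws differ only in the independent scalar $v^{\mathrm T}(y-\|\zeta\|a)$, which is $N(0,1)$ under $Q$ and $N(0,1-\gamma)$ under $P$. Comparing these two densities on $[-T,T]$ gives
$$Q(E_n)\le2e^{-T^2/2}+e^{T^2/\{2(1-\gamma)\}}P(E_n).$$
Let $n\to\infty$ and then $T\to\infty$. □

**Lemma 5.** Consider $N$ observations with $d=k^2$. Let $E_1$ denote expectation under (3), and let $E_0$ and $\mathrm{var}_0$ refer to the null. If $D\le N$ and $DN/k^2\to0$, then, uniformly over polynomials $f$ of degree at most $D$,
$$(E_1f-E_0f)^2\le o(1)\,\mathrm{var}_0f.$$

*Proof.* By the low-degree formula for spiked Wishart models (Bandeira, Kunisky, and Wein 2020), the supremum of $(E_1f-E_0f)^2/\mathrm{var}_0f$ equals
$$\sum_{j=1}^{\lfloor D/2\rfloor}\binom{N/2+j-1}{j}\gamma^{2j}E(K/k)^{2j}.$$
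Here $K$ is the size of the intersection of two independent uniform $k$-subsets. Comparison with sampling with replacement gives $Ee^K\le e^{e-1}$, so $EK^{2j}\le e^2(2j)!$. The binomial coefficient is at most $N^j/j!$, and $(2j)!/j!\le D^j$. The sum is therefore at most $e^2\sum_{j\ge1}(DN/k^2)^j$, which tends to zero. □

## References

Ao, M., Li, Y., and Zheng, X. (2019), "Approaching Mean-Variance Efficiency for Large Portfolios," *Review of Financial Studies*, 32, 2890–2919.

Bandeira, A. S., El Alaoui, A., Hopkins, S. B., Schramm, T., Wein, A. S., and Zadik, I. (2022), "The Franz–Parisi Criterion and Computational Trade-offs in High Dimensional Statistics," *Advances in Neural Information Processing Systems*, 35.

Bandeira, A. S., Kunisky, D., and Wein, A. S. (2020), "Computational Hardness of Certifying Bounds on Constrained PCA Problems," *Innovations in Theoretical Computer Science*.

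Bellec, P. C. (2018), "The Noise Barrier and the Large Signal Bias of the Lasso and Other Convex Estimators," arXiv:1804.01230.

Belloni, A., Chernozhukov, V., and Wang, L. (2011), "Square-Root Lasso: Pivotal Recovery of Sparse Signals via Conic Programming," *Biometrika*, 98, 791–806.

Brennan, M., and Bresler, G. (2020), "Reducibility and Statistical-Computational Gaps From Secret Leakage," *Conference on Learning Theory*.

Brennan, M., Bresler, G., and Huleihel, W. (2018), "Reducibility and Computational Lower Bounds for Problems With Planted Sparse Structure," *Conference on Learning Theory*.

Britten-Jones, M. (1999), "The Sampling Error in Estimates of Mean-Variance Efficient Portfolio Weights," *The Journal of Finance*, 54, 655–671.

Brodie, J., Daubechies, I., De Mol, C., Giannone, D., and Loris, I. (2009), "Sparse and Stable Markowitz Portfolios," *Proceedings of the National Academy of Sciences*, 106, 12267–12272.

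Buhai, R.-D., Ding, J., and Tiegel, S. (2024), "Computational-Statistical Gaps for Improper Learning in Sparse Linear Regression," *Conference on Learning Theory*.

Da, R., Nagel, S., and Xiu, D. (2024), "The Statistical Limit of Arbitrage," NBER Working Paper 33070.

Fan, J., Fan, Y., and Lv, J. (2008), "High Dimensional Covariance Matrix Estimation Using a Factor Model," *Journal of Econometrics*, 147, 186–197.

Fan, J., Weng, H., and Zhou, Y. (2021), "Optimal Estimation of Functionals of High-Dimensional Mean and Covariance Matrix," arXiv:1908.07460.

Gamarnik, D., and Zadik, I. (2022), "Sparse High-Dimensional Linear Regression. Estimating Squared Error and a Phase Transition," *The Annals of Statistics*, 50, 880–903.

Gibbons, M. R., Ross, S. A., and Shanken, J. (1989), "A Test of the Efficiency of a Given Portfolio," *Econometrica*, 57, 1121–1152.

Kelner, J., Koehler, F., Meka, R., and Rohatgi, D. (2024), "Lasso With Latents: Efficient Estimation, Covariate Rescaling, and Computational-Statistical Gaps," arXiv:2402.15409.

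Ledoit, O., and Wolf, M. (2017), "Nonlinear Shrinkage of the Covariance Matrix for Portfolio Selection: Markowitz Meets Goldilocks," *Review of Financial Studies*, 30, 4349–4388.

Li, G., Huang, L., Yang, J., and Zhang, W. (2021), "A Synthetic Regression Model for Large Portfolio Allocation," *Journal of Business & Economic Statistics*, doi:10.1080/07350015.2021.1961787.

Markowitz, H. M. (1952), "Portfolio Selection," *The Journal of Finance*, 7, 77–91.

Reeves, G., Xu, J., and Zadik, I. (2019), "The All-or-Nothing Phenomenon in Sparse Linear Regression," *Conference on Learning Theory*.

Schramm, T., and Wein, A. S. (2022), "Computational Barriers to Estimation From Low-Degree Polynomials," *The Annals of Statistics*, 50, 1833–1858.

Thrampoulidis, C., Oymak, S., and Hassibi, B. (2015), "Regularized Linear Regression: A Precise Analysis of the Estimation Error," *Conference on Learning Theory*.

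Tibshirani, R. J. (2013), "The Lasso Problem and Uniqueness," *Electronic Journal of Statistics*, 7, 1456–1490.

Uematsu, Y., and Tanaka, S. (2026), "Post-Screening Portfolio Selection," arXiv:2604.17593.

Verzelen, N. (2012), "Minimax Risks for Sparse Regressions: Ultra-High Dimensional Phenomenons," *Electronic Journal of Statistics*, 6, 38–90.

Zhang, Y., Wainwright, M. J., and Jordan, M. I. (2014), "Lower Bounds on the Performance of Polynomial-Time Algorithms for Sparse Linear Regression," *Conference on Learning Theory*.
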